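# A Stochastic Fundamental Lemma for VARX Systems with a Minimal Number of Linear Disturbance Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic fundamental lemma needs either all past disturbances or, in the variant of Ou, Pan and Faulwasser, a record taken while the disturbance is absent. We determine how much disturbance data is needed when the disturbance cannot be switched off. Consider a VARX model with $q$ regressors and i.i.d. disturbances. We attach an integer $r$ to the disturbance law and show that $qr$ scalar linear measurements of the disturbance almost surely give a representation that is exact for every horizon. This holds under a rank condition on the data if the law is a known finite polynomial chaos expansion whose germ has a density. It holds for an arbitrary law, of which only $r$ is known, if the regressor is controllable and the input is dithered. For almost every system, no semialgebraic procedure succeeds with fewer measurements. Neither does any measurable procedure if the law is a countable mixture of point masses, densities and such expansions. We have $r=0$ for every law with an atom, and for almost every such expansion of degree at least two with fewer germs than outputs. All results assume exact arithmetic.

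**Keywords:** Fundamental lemma, stochastic systems, polynomial chaos, disturbance data, non-Gaussian uncertainty

## 1. Introduction

The fundamental lemma of Willems et al. (2005) describes all finite trajectories of a controllable Linear Time Invariant (LTI) system through one sufficiently exciting record. Pan et al. (2023) carried this description over to trajectories of random variables and to their Polynomial Chaos Expansions (PCE). Their Hankel matrices contain the past disturbances. Ou et al. (2025, Lemma 4) removed these entries. In exchange, their record must come from the undisturbed system, and its length grows with the prediction horizon.

Later work uses disturbed input-output data and gives up exactness. Pan et al. (2026) study a predictor built from least-squares residuals and its consistency as the record grows. Teutsch and Leibold (2026) bound the prediction error for sub-Gaussian disturbances, Sasfi et al. (2026) give finite-sample results for Gaussian behaviors, and Urkmez and Heshmati-Alamdari (2026) construct Wasserstein ambiguity sets. The exact factorization of trajectory laws by Preciado (2026) again uses noise-free data. Exact recovery from disturbed data is known when the disturbance vanishes at a positive fraction of the time instants (Yalcin et al., 2024; Kim and Lavaei, 2024).

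This paper keeps exactness and drops the undisturbed record. We define a subspace of *hidden directions* of the disturbance law. If it has dimension $r$ and the model has $q$ regressors, then $qr$ scalar linear measurements of the disturbance suffice in each of two settings:

- The law is known and irreducible (Definition 1), and the record satisfies a rank condition. The lemma of Ou et al. (2025) corresponds to the special case in which the law during the experiment is the point mass at zero.
- The law is arbitrary and only $r$ is known, the regressor is controllable, and the input is dithered.

For almost every system, we prove that $qr$ cannot be lowered. This covers all semialgebraic procedures for every law, and all measurable procedures for algebraic laws (Definition 1).

The value $r=0$ occurs even for disturbances that never vanish and have a nonsingular covariance. For laws with a density, $r$ is the number of outputs. The sufficiency is then elementary and the content lies in the lower bound. In the second setting we also show that, for every law, one uncalibrated sensor of the disturbance energy can replace all linear measurements.

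Several tools are borrowed. Building long trajectories from short windows is standard (Markovsky et al., 2005). Lifting data polynomially and differentiating the vanishing polynomials comes from hybrid system identification and generalized principal component analysis (Vidal et al., 2003, 2005). Algebraic constraints on unmeasured signals are used in blind source separation (van der Veen and Paulraj, 1996). Lowering the dimension of a parameter set by one with each generic sample is in the spirit of Sontag (2002) and Gesmundo et al. (2025). To our knowledge, the hidden directions and the matching bounds are new.

Section 2 fixes the setting. Section 3 proves the bounds, which are collected in Theorem 1. Section 4 works out an example and Section 5 concludes.

#### Notation

Capital letters $U,Y,Z,V,G$ denote random variables, and lower-case letters denote recorded values. The vector $u_{[a,b]}$ stacks $u_a,\dots,u_b$. For a subspace $K$, $\Pi_K$ is the orthogonal projection and $\lambda_K$ is Lebesgue measure on $K$. We write $\partial_hf=h^\top\nabla f$, and $\mathrm{vol}^d$ is $d$-dimensional Hausdorff measure. "Almost every" refers to Lebesgue measure unless another measure is named.

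## 2. Preliminaries

As in Ou et al. (2025), we work with the Vector AutoRegressive model with eXogenous input (VARX)

$$
Y_k=\Theta Z_k+V_k,\qquad Z_k=\begin{bmatrix}U_{[k-\ell,k-1]}\\ Y_{[k-\ell,k-1]}\end{bmatrix}. \tag{1}
$$

It has $m\ge1$ inputs, $p\ge1$ outputs and a known window length $\ell\ge1$. We put $q=\ell(m+p)$. The matrix $\Theta\in\mathbb R^{p\times q}$ is unknown, and stability is not assumed.

The offline record is a single realization

$$
y_t=\Theta z_t+v_t,\qquad t=1,\dots,T. \tag{2}
$$

Its *windows* $x_t=(z_t,y_t)\in\mathbb R^{q+p}$ are the columns of the input-output Hankel matrix of depth $\ell+1$, without the last input block. A *reading* is one number $\sum_j a_j^\top v_j$, where the experimenter chooses the vectors $a_j$ and the sum runs over the steps recorded so far.

**Assumption 1 (I.i.d. disturbances and causality).** The $v_t$ are i.i.d. with law $\mu$, and $v_t$ is independent of $(z_1,\dots,z_t)$.

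Below, $V$ denotes a random vector with law $\mu$.

### 2.1. Polynomial chaos and classes of laws

By a *finite PCE* we mean $V=P(\xi)$, where $P:\mathbb R^{n_\xi}\to\mathbb R^p$ is polynomial and the germ $\xi$ has a density. Lemma 2 shows that such laws belong to both of the following classes.

**Definition 1 (Irreducible and algebraic laws).** The law $\mu$ is *irreducible* if $\mathbb P[f(V)=0]\in\{0,1\}$ for every polynomial $f$. It is *algebraic* if it is a countable sum of measures $\mu_j\ll\mathrm{vol}^{d_j}|_{M_j}$, where each $M_j\subseteq\mathbb R^p$ is a real algebraic set of dimension $d_j$.

Discrete laws, laws with a density, and countable mixtures of algebraic laws are algebraic. For an irreducible law, let $\mathcal I$ be the ideal of polynomials with $f(V)=0$ almost surely, and let $M$ be its real zero set. Since $\mathcal I$ is finitely generated, $\mu(M)=1$.

We use the following standard facts (Bochnak et al., 1998).

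- Semialgebraic sets are preserved by Boolean operations and projections. Each is a finite union of sets $\{F=0,\ g_1>0,\dots,g_k>0\}$ with polynomials $F,g_i$. Each is also a finite disjoint union of connected analytic manifolds.
- A semialgebraic set has the dimension of its Zariski closure. The dimension of the image of a polynomial map is the maximal rank of its Jacobian.
- In a semialgebraic family, the dimension of a member is a semialgebraic function of the parameter. If the members have dimension at most $a$ and the parameter set has dimension $b$, their union has dimension at most $a+b$.
- An algebraic set has finitely many irreducible components. A proper algebraic subset of an irreducible algebraic set has smaller dimension.

### 2.2. Stochastic fundamental lemma

Let $\mathfrak B=\{(z,\Theta z):z\in\mathbb R^q\}$ be the space of undisturbed windows. We call $H\in\mathbb R^{(q+p)\times q}$ *exact* if its column space is $\mathfrak B$. The following elementary form of the stochastic fundamental lemma explains the name.

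**Lemma 1 (Propagation in random variables).** *Fix an exact matrix $H$. Let the horizon $N$, the initial window $Z_1\in\mathcal L^2$ and the future disturbances $V_1,\dots,V_N\in\mathcal L^2$ be arbitrary. Then $(U,Y)_{[1,N]}\in\mathcal L^2$ is a trajectory of (1) if and only if there are $G_k\in\mathcal L^2(\mathbb R^q)$ with*

$$
HG_k=\begin{bmatrix}Z_k\\ Y_k-V_k\end{bmatrix},\qquad k=1,\dots,N. \tag{3}
$$

*Proof.* The upper block $H_z$ of $H$ is invertible and the lower block is $\Theta H_z$. Thus (3) says that $G_k=H_z^{-1}Z_k$ and $Y_k-V_k=\Theta Z_k$. ∎

Equation (3) is linear with a fixed matrix. It therefore also describes the mean, the response to each single disturbance, and each PCE coefficient, which are the objects propagated by Ou et al. (2025). The future disturbances need not have the law $\mu$ of the experiment.

Conversely, any representation that is correct for all initial windows determines $\Theta$, because $Y_1-V_1=\Theta Z_1$. Obtaining such a lemma, obtaining an exact $H$, and obtaining $\Theta$ thus require the same data.

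Ou et al. (2025, Assumption 3) require $v_t=0$ throughout the record. They also require that the vectors $(z_t,u_{[t,t+N-1]})$, $t\le T-N+1$, span $\mathbb R^{q+Nm}$. This takes at least $q+N(m+1)-1$ consecutive undisturbed steps.

## 3. Forward uncertainty propagation with minimal disturbance data

We first identify the part of the disturbance that has to be measured. We then recover the remaining part from the record and show that no reading can be saved.

### 3.1. Hidden directions

**Definition 2 (Hidden directions).** Let

$$
L=\big\{h\in\mathbb R^p:\ \mathbb P[f(V)=0,\ \partial_hf(V)\ne0]=0\ \text{ for every polynomial }f\big\}.
$$

This is a subspace, and we put $r=\dim L$.

**Lemma 2 (Structure of $L$).**

1. *Let $\mathbf V=(V_1,\dots,V_T)$ have law $\mu^{\otimes T}$ and let $F$ be a polynomial. Almost surely on the event $F(\mathbf V)=0$, the polynomial $F$ vanishes on $\mathbf V+L^T$.*
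2. *If $\mu$ is irreducible, then $M+L=M$, and $\mathbb P[V+a\in M]=0$ for every $a\notin L$.*
3. *If $\mu$ is algebraic, then $\mu\ll\lambda_L\otimes\rho$ for some probability measure $\rho$ on $L^\perp$.*
4. *The law of a finite PCE $V=P(\xi)$ is irreducible and algebraic. Moreover, $h\in L$ if and only if $h\in\operatorname{im}DP(\zeta)$ for almost every $\zeta\in\mathbb R^{n_\xi}$.*

*Proof.* (1) Condition on all blocks of $\mathbf V$ except one and apply Definition 2. The derivative of $F$ along a vector of $L$ in that block vanishes at $\mathbf V$, almost surely on $\{F(\mathbf V)=0\}$. This derivative is again a polynomial, so the argument can be repeated. All iterated derivatives along a basis of $L^T$ therefore vanish, and Taylor's formula gives the claim.

(2) For $f\in\mathcal I$ and $h\in L$, part 1 gives $f(\cdot+h)\in\mathcal I$. Hence $M+L=M$.

Now suppose $\mathbb P[V+a\in M]>0$. For $f\in\mathcal I$, the polynomial $f(\cdot+a)$ vanishes at $V$ with positive probability, so it lies in $\mathcal I$. By induction, almost surely $f(V+ja)=0$ for all $j\in\mathbb N$, and thus $\partial_af(V)=0$. Polynomials outside $\mathcal I$ vanish with probability zero. Hence $a\in L$.

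(3) After splitting into components, we may assume that each $M_j$ is irreducible and $\mu_j\ne0$. Let $f$ vanish on $M_j$ and let $h\in L$. By part 1, $f(\cdot+h)$ vanishes $\mu_j$-almost everywhere. Its zero set in $M_j$ then has positive $\mathrm{vol}^{d_j}$ measure, so it is all of $M_j$.

Consequently $M_j=L\times M_j'$ with $M_j'=M_j\cap L^\perp$. Decomposing $M_j'$ into manifolds gives $\mathrm{vol}^{d_j}|_{M_j}=\lambda_L\otimes\mathrm{vol}^{d_j-r}|_{M_j'}$. The second factors are countably many $\sigma$-finite measures, so one probability measure $\rho$ dominates them all.

(4) The polynomial $f\circ P$ is either zero or vanishes only on a null set. Hence $\mu$ is irreducible and $M$ is the Zariski closure of the image of $P$. Its dimension is $d=\max_\zeta\operatorname{rank}DP(\zeta)$. Outside a closed null set, $P$ is locally a submersion onto a $d$-dimensional manifold in $M$. Thus $\mu\ll\mathrm{vol}^d|_M$.

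If $h\in L$, then $(\zeta,\tau)\mapsto P(\zeta)+\tau h$ maps into $M$. Hence $[DP(\zeta)\ \ h]$ has rank at most $d$, and $h\in\operatorname{im}DP(\zeta)$ almost everywhere. Conversely, for $f\in\mathcal I$ the chain rule gives $\nabla f(P(\zeta))^\top DP(\zeta)=0$. If $h\in\operatorname{im}DP(\zeta)$ almost everywhere, then $\partial_hf(V)=0$ almost surely, so $h\in L$. ∎

**Corollary 1 (Values of $r$).** *If $\mu$ has a density, then $r=p$. If $\mu$ has an atom, then $r=0$. If $n_\xi<p$ and $D\ge2$, then $r=0$ for almost every choice of the coefficients of a finite PCE of degree at most $D$.*

*Proof.* The first claim holds because nonzero polynomials have null zero sets. For an atom $a$, apply Definition 2 to the coordinates of $v-a$.

For the last claim, $h\in L$ forces all minors of order $n_\xi+1$ of $[DP\ \ h]$ to vanish identically. This is a linear system in $h$ whose matrix depends polynomially on the coefficients of $P$. For $P(\zeta)=(\zeta,\|\zeta\|^2,0)$, a solution must satisfy $h=(b,2\zeta^\top b,0)$ for all $\zeta$, so $h=0$. The matrix thus has full column rank for one $P$, and hence for almost every $P$. ∎

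### 3.2. Completing the record by readings

For a subspace $S\subseteq\mathbb R^{q+p}$, put $K(S)=\{a\in\mathbb R^p:(0,a)\in S\}$.

**Lemma 3 (Completion).** *Let $S\supseteq\mathfrak B$, let $K=K(S)$, and let $\{z_t:t\in J\}$ be a basis of $\mathbb R^q$. Then $S$, the record, and the $q\dim K$ readings that give $\Pi_Kv_t$, $t\in J$, determine the exact matrix*

$$
H=\begin{bmatrix}z_t\\ y_t-v_t\end{bmatrix}_{t\in J}. \tag{4}
$$

*Proof.* The vector $x_t-(0,a)=(z_t,\Theta z_t)+(0,v_t-a)$ lies in $S$ if and only if $v_t-a\in K$. Hence $\Pi_{K^\perp}v_t$ is the unique $a\in K^\perp$ with $x_t-(0,a)\in S$. The readings supply the other component of $v_t$. The columns of (4) form a basis of $\mathfrak B$. ∎

It remains to compute a subspace $S\supseteq\mathfrak B$ with $\dim K(S)\le r$ from inputs and outputs alone.

### 3.3. Known disturbance law

Let $\mu$ be irreducible. Put $\mathcal D=\operatorname{span}(M-M)$ and $s=\dim\mathcal D$. Then $s$ is the dimension of the affine hull of the support of $\mu$, and $L\subseteq\mathcal D$ by Lemma 2.

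**Assumption 2 (Redundant excitation).** The matrix $[z_1\ \cdots\ z_T]$ has rank $q$ after the removal of any $q(s-r)$ or fewer columns.

**Lemma 4 (Known law).** *Let Assumption 1 hold with $\mu$ irreducible. Almost surely, for every $T$ at which Assumption 2 holds, the polynomial system*

$$
y_t-\Theta'z_t\in M,\qquad t=1,\dots,T, \tag{5}
$$

*has a solution, and every solution satisfies $\operatorname{im}(\Theta-\Theta')\subseteq L$. Hence $S=\{(z,y):y-\Theta'z\in L\}$ contains $\mathfrak B$, and $K(S)=L$.*

*Proof.* Let $\mathcal X$ be the space of $p\times q$ matrices with columns in $\mathcal D\cap L^\perp$. Its dimension is $d=q(s-r)$. Fix times $t_1<\dots<t_{d+1}$ and define the semialgebraic sets

$$
A_0=\mathcal X,\qquad A_i=\{\Delta\in A_{i-1}:\ \Delta z_{t_i}\ne0,\ \ v_{t_i}+\Delta z_{t_i}\in M\}.
$$

We claim that $A_{d+1}$ is almost surely empty.

Condition on $z_1,\dots,z_{t_i}$. This fixes $v_1,\dots,v_{t_i-1}$ and hence $A_{i-1}$, while $v_{t_i}$ still has law $\mu$. Let $C$ be an irreducible component of the Zariski closure of $A_{i-1}$. If $\Delta z_{t_i}=0$ on all of $C$, then $C\cap A_i$ is empty. Otherwise choose $\Delta_0\in C$ with $a=\Delta_0z_{t_i}\ne0$. Since $a\in L^\perp$, Lemma 2(2) gives $v_{t_i}+a\notin M$ almost surely. Then $C\cap A_i$ lies in the proper algebraic subset $\{\Delta\in C:v_{t_i}+\Delta z_{t_i}\in M\}$ of $C$.

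The dimension therefore drops at each step until the set is empty, which proves the claim. Almost surely the claim holds for all of the countably many choices of times, and all $v_t$ lie in $M$. We work on this event, on which $\Theta$ solves (5).

Let $\Theta'$ be any solution. Then $(\Theta-\Theta')z_t\in M-M$ for all $t$. Since the $z_t$ span $\mathbb R^q$, the matrix $\Delta=\Pi_{L^\perp}(\Theta-\Theta')$ lies in $\mathcal X$. Since $M+L=M$, it satisfies $v_t+\Delta z_t\in M$ for all $t\le T$. By the claim, $\Delta z_t\ne0$ for at most $d$ values of $t$. The remaining $z_t$ span $\mathbb R^q$ by Assumption 2, so $\Delta=0$. ∎

Lemma 4 needs neither controllability nor a random input. For an undisturbed record we have $\mu=\delta_0$ and $s=r=0$. Assumption 2 then reduces to $\operatorname{rank}[z_1\ \cdots\ z_T]=q$, which the condition of Ou et al. (2025) implies, and no reading is taken.

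### 3.4. Unknown disturbance law

Shifting the window in (2) gives $z_{t+1}=\mathcal Az_t+\mathcal Bu_t+\mathcal Ev_t$. Here $\mathcal A$ is affine in $\Theta$, and $\mathcal B,\mathcal E$ are constant.

**Assumption 3 (Controllability and dither).** The pair $(\mathcal A,\mathcal B)$ is controllable. The input is

$$
u_t=\kappa_t(z_1,u_{[1,t-1]},y_{[1,t]})+e_t,
$$

where the $\kappa_t$ are Borel maps. The $e_t$ are i.i.d., have a density, and are independent of $(z_1,v_1,v_2,\dots)$.

The feedback may be zero or stabilizing, and the dither may be arbitrarily small. Controllability holds for almost every $\Theta$, because it is a polynomial rank condition that holds for one $\Theta$. Indeed, if $y^1_t=u^1_{t-\ell}$ and $y^i_t=y^{i-1}_{t-\ell}$ for $i\ge2$, the entries of $z_t$ form $m$ shift registers fed by the inputs.

**Lemma 5 (Regressors in general position).** *Let Assumption 3 hold, with an arbitrary disturbance process.*

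1. *Given $z_1$ and all disturbances, $(z_{1+q},z_{1+2q},\dots,z_{1+nq})$ has a density for every $n$.*
2. *Almost surely, any $q$ of the vectors $z_t$, $t>q$, are linearly independent.*

*Proof.* Condition on $z_1$ and all disturbances. Then $u_t-e_t$ is a function of earlier inputs, so every finite input sequence has a density. Moreover, $z_t$ equals a constant plus $\sum_{j=1}^{t-1}\mathcal A^{t-1-j}\mathcal Bu_j$.

(1) The map from $u_{[1,nq]}$ to the stated vector is affine and block triangular. Its diagonal blocks $[\mathcal A^{q-1}\mathcal B\ \cdots\ \mathcal B]$ have full row rank. The map is thus surjective, and the image has a density.

(2) Fix a set $J$ of $q$ times exceeding $q$. For a unit vector $c$, let $k<q$ be minimal with $c^\top\mathcal A^k\mathcal B\ne0$. The last input on which $c^\top z_t$ depends is $u_{t-1-k}$. The equations $c^\top z_t=0$, $t\in J$, therefore define an affine subspace of inputs of codimension $q$. The union of these subspaces over the $(q-1)$-dimensional unit sphere has codimension at least one, so it is null. ∎

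In particular, under Assumption 3 the length $T=q(s-r+2)$ almost surely ensures Assumption 2.

We now construct $S$ without using $\mu$. Write $\bar x_i,\bar z_i,\bar v_i$ for the values at time $1+iq$. Let $\phi_D(x)$ be the vector of all monomials of degree at most $D$ in $x\in\mathbb R^{q+p}$. Its length is $c_D=\binom{q+p+D}{D}$.

Call $(D,i,J)$, with $i\notin J$, a *relation* if

$$
\phi_D(\bar x_i)\in\operatorname{span}\{\phi_D(\bar x_j):j\in J\}.
$$

Let $\mathcal N_{D,J}$ be the space of polynomials of degree at most $D$ that vanish at $\bar x_j$ for all $j\in J$. This is the left kernel of the lifted data matrix $[\phi_D(\bar x_j)]_{j\in J}$. Define

$$
S_n=\bigcap_{(D,i,J)}\ \bigcap_{F\in\mathcal N_{D,J}}\ \nabla F(\bar x_i)^\perp, \tag{6}
$$

where the first intersection runs over all relations with $D\le n$ and $\{i\}\cup J\subseteq\{1,\dots,n\}$. An empty intersection is $\mathbb R^{q+p}$. Computing $S_n$ takes finitely many rank and kernel computations.

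**Lemma 6 (Unknown law).** *Let Assumption 3 hold.*

1. *For an arbitrary disturbance process, almost surely $S_n\supseteq\mathfrak B$ for all $n$.*
2. *Let the $\bar v_i$ be i.i.d. with law $\mu$, and let $\tau$ be the first $n\ge q$ with $\dim K(S_n)\le r$. There are $D\ge1$ and $\pi>0$, depending only on $\mu$, such that*

$$
\mathbb P[\tau>n]\le p\,e^{-\pi n/8}\qquad\text{for all }n\ge2c_D/\pi .
$$

*Proof.* (1) Fix $(D,i,J)$. Condition on $z_1$, on all disturbances, and on $\bar z_j$ for $j\in J$. This fixes $\mathcal N_{D,J}$. By Lemma 5(1), $\bar x_i$ has a density on the affine space $\mathfrak B+(0,\bar v_i)$.

If some $F\in\mathcal N_{D,J}$ does not vanish identically on this space, then $F(\bar x_i)\ne0$ almost surely, and $(D,i,J)$ is not a relation. Otherwise every $F\in\mathcal N_{D,J}$ vanishes on it, and $\nabla F(\bar x_i)\perp\mathfrak B$. There are countably many triples, so the claim follows.

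(2) If $r=p$, then $\tau=q$ and we take $D=\pi=1$. Let $r<p$. For a polynomial $f$, let $\Gamma_f$ be the support of the measure $A\mapsto\mathbb P[f(V)=0,\ \nabla f(V)\in A]$. By Definition 2, $h\in L$ if and only if $h\perp\Gamma_f$ for all $f$. We can therefore choose a basis $\gamma_k\in\Gamma_{f_k}$, $k=1,\dots,p-r$, of $L^\perp$.

Choose $\varepsilon>0$ so small that moving each $\gamma_k$ by less than $\varepsilon$ preserves linear independence. Put

$$
E_k=\{v:\ f_k(v)=0,\ \|\nabla f_k(v)-\gamma_k\|<\varepsilon\}.
$$

Let $\pi=\min_k\mu(E_k)>0$ and $D=\max_k\deg f_k$.

Suppose that each set $J_k=\{i\le n:\bar v_i\in E_k\}$ has more than $c_D$ elements. Then $n\ge\max\{q,D\}$. The vectors $\phi_D(\bar x_i)$, $i\in J_k$, are linearly dependent, so $(D,i_k,J_k\setminus\{i_k\})$ is a relation for some $i_k\in J_k$. The polynomial $F_k(z,y)=f_k(y-\Theta z)$ vanishes at all windows indexed by $J_k$. By (6), every $a\in K(S_n)$ thus satisfies

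$$
\nabla f_k(\bar v_{i_k})^\top a=0,\qquad k=1,\dots,p-r.
$$

These gradients are linearly independent, so $\dim K(S_n)\le r$.

Finally, $|J_k|$ is binomial with mean at least $\pi n\ge2c_D$. Chernoff's inequality gives $\mathbb P[|J_k|\le c_D]\le e^{-\pi n/8}$, and a union bound over $k$ completes the proof. ∎

By Lemmas 3, 5 and 6(1), stopping at *any* $n\ge q$ yields an exact matrix from $q\dim K(S_n)$ readings. The value of $r$ is only used to decide when to stop. By Lemma 5(2), the readings may be taken during the next $q$ steps, so no access to earlier disturbances is needed.

**Remark 1 (Role of controllability).** Controllability cannot simply be omitted. Let $y_t=ay_{t-1}+v_t$ with $y_0=0$, and let $\mu$ have support $\mathbb Z$, so that $r=0$. Every finite integer output sequence has positive probability both for $a=0$ and for $a=1$. Without readings, no procedure can almost surely stop with the correct answer in both cases.

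### 3.5. Necessity of the readings

**Definition 3 (Offline procedure).** A *procedure* starts from $z_1$ and a random seed. This pair is independent of the disturbances, and its law does not depend on $\Theta$. The procedure observes $y_1$ and then repeatedly chooses one of three actions:

- apply an input and observe the next output;
- take a reading;
- stop and return a matrix $\hat\Theta$.

Each choice is a Borel function of the seed and all observations, and may depend on $\mu$. The procedure is *semialgebraic* if, for every fixed seed and $z_1$, each choice is a semialgebraic function of the observations.

Arithmetic operations, comparisons, rank tests and pseudoinverses are semialgebraic. So is the procedure of Section 3.4 with zero or linear feedback, the dither being part of the seed.

**Lemma 7 (Lower bound).** *Let Assumption 1 hold. Suppose that the procedure is semialgebraic or that $\mu$ is algebraic. For almost every $\Theta$, the probability that the procedure returns $\Theta$ after fewer than $qr$ readings is zero.*

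*Proof.* We may assume $r\ge1$.

*Step 1: adaptive affine queries.* Consider a Borel rule that evaluates at most $k<n$ affine functionals at an unknown point $\theta$ of an $n$-dimensional affine space and then guesses $\theta$. Each functional may depend on the earlier values. We claim that the guess is correct only on a null set.

If no query is made, this set has at most one point. If the first functional is constant, it can be omitted. Otherwise its level sets have dimension $n-1$, and at most $k-1$ queries remain on each. Induction on $k$ and Fubini's theorem prove the claim.

*Step 2: reduction to Step 1.* Fix the seed, $z_1$ and $T$. Let $E$ be the Borel set of all $(\Theta,v_{[1,T]})$ for which the procedure returns $\Theta$ after at most $T$ outputs and fewer than $qr$ readings. Abort any run that would exceed these limits. After a stop or an abort, continue with zero inputs up to time $T$.

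Write $\Theta=\theta+\Theta^\perp$ and $v_t=w_t+v_t^\perp$, where $\theta=\Pi_L\Theta$ and $w_t=\Pi_Lv_t$. Then $\theta$ ranges over a space of dimension $qr$. Fix $\Theta^\perp$ and all $v_t^\perp$, and put

$$
\eta_t=\theta z_t+w_t .
$$

For fixed $\theta$, the vector $z_t$ is a Borel function of $w_1,\dots,w_{t-1}$. The map $(\theta,w)\mapsto(\theta,\eta)$ is thus a triangular shift. It is bijective and preserves Lebesgue measure.

Now fix $\eta$ as well. We have

$$
y_t=\eta_t+\Theta^\perp z_t+v_t^\perp,\qquad v_t=\eta_t-\theta z_t+v_t^\perp .
$$

By the first identity, the run depends on $\theta$ only through the readings. By the second, each reading is an affine functional of $\theta$ whose coefficients are determined by the earlier readings. Step 1 shows that the successful $\theta$ form a null set.

Integrating over $\eta$, we find that the section of $E$ at every $(\Theta^\perp,v^\perp)$ is Lebesgue null in $(\theta,w)$. Let $E_\Theta$ be the section of $E$ at $\Theta$. For any probability measure $\rho$ on $L^\perp$, Fubini's theorem gives

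$$
(\lambda_L\otimes\rho)^{\otimes T}(E_\Theta)=0\qquad\text{for almost every }\Theta. \tag{7}
$$

*Step 3: passing to $\mu$.* If $\mu$ is algebraic, then (7) and Lemma 2(3) give $\mu^{\otimes T}(E_\Theta)=0$ for almost every $\Theta$.

If the procedure is semialgebraic, let $\rho$ be the law of $\Pi_{L^\perp}V$. The runs that define $E$ have at most $T+qr$ actions, so $E_\Theta$ is semialgebraic. It is therefore a finite union of sets $\{F=0,\ g_1>0,\dots,g_k>0\}$. By Lemma 2(1), for $\mu^{\otimes T}$-almost every $v\in E_\Theta$, the set $E_\Theta$ contains a neighborhood of $v$ in $v+L^T$. Its section at $v^\perp$ then has positive Lebesgue measure. By (7), such $v^\perp$ form a $\rho^{\otimes T}$-null set. Hence again $\mu^{\otimes T}(E_\Theta)=0$ for almost every $\Theta$.

In both cases, integrate over the seed and $z_1$, apply Fubini's theorem, and take the union over $T$. ∎

### 3.6. The fundamental lemma with minimal disturbance data

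Lemmas 1 and 3–7 together give the main result.

**Theorem 1 (Minimal disturbance data).** *Consider (1) and a disturbed record (2) satisfying Assumption 1. Let $r$ be as in Definition 2.*

1. *Let $\mu$ be known and irreducible. Almost surely, whenever Assumption 2 holds, the record and $qr$ readings yield an exact matrix $H$.*
2. *Let $\mu$ be arbitrary, let only $r$ be known, and let Assumption 3 hold. Almost surely, a record of finite length $1+q\tau$ and at most $qr$ readings yield an exact matrix $H$. The length has the exponential tail given in Lemma 6.*
3. *For almost every $\Theta$, a semialgebraic procedure has probability zero of obtaining an exact matrix from fewer than $qr$ readings, however long its record is. If $\mu$ is algebraic, the same holds for every procedure.*

*In cases 1 and 2, for every horizon and all square integrable initial windows and future disturbances, $(U,Y)_{[1,N]}\in\mathcal L^2$ is a trajectory of (1) if and only if (3) is solvable.*

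*Proof.* Part 1 follows from Lemmas 4 and 3. Part 2 follows from Lemmas 6 and 3, since $\bar z_1,\dots,\bar z_q$ form a basis by Lemma 5. An exact matrix with blocks $H_z,H_y$ gives $\Theta=H_yH_z^{-1}$, so part 3 follows from Lemma 7. The final statement is Lemma 1. ∎

Since almost every $\Theta$ is controllable, parts 2 and 3 match. Table 1 compares the result with earlier ones.

**Table 1.** Disturbance data required by stochastic fundamental lemmas.

| Result | Record | Disturbance data | Representation |
|---|---|---|---|
| Pan et al. (2023) | disturbed | all values in the record | exact |
| Ou et al. (2025) | at least $q+N(m+1)-1$ undisturbed steps | known to be zero | exact |
| Pan et al. (2026); Teutsch and Leibold (2026) | disturbed | none | approximate |
| Theorem 1 | disturbed, length independent of $N$ | $qr$ scalars | exact |

**Remark 2 (Undisturbed steps).** Lemma 7 remains true if the procedure may switch off the disturbance for one step at the price of $r$ readings. In Step 2, keep the definition of $\eta_t$ with the unused $w_t$. The output $\theta z_t+\Theta^\perp z_t$ of such a step is then obtained from $r$ affine functionals of $\theta$. Under the hypotheses of Lemma 7 and for $r\ge1$, a procedure without readings thus needs $q$ undisturbed steps. Any $q$ such steps with linearly independent regressors suffice, by (4).

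**Remark 3 (Record length).** Let $\mu$ be a known finite PCE with $\dim M=p-1$, $s=p$ and $r=0$. Under Assumptions 1 and 3, Lemmas 4 and 5 show that $T=pq+2q$ steps suffice without readings. For open-loop inputs this is optimal up to the term $2q$.

To see this, let $T<pq$ and fix $z_1$ and the inputs. Let each $v_t$ range over one of the $(p-1)$-dimensional manifolds that make up $M$. The analytic map $(\Theta,v)\mapsto y_{[1,T]}$ then has a domain of dimension $pq+T(p-1)>pT$. Outside a null set it is, in local coordinates, a projection with fibers of positive dimension. It is injective on the set where a given Borel estimate of $\Theta$ is correct, because $\Theta$ and the record determine $v$. By Fubini's theorem this set is null. The estimate therefore fails almost surely for almost every $\Theta$.

**Remark 4 (Computation).** System (5) is polynomial, and (6) ranges over exponentially many subsets. We do not claim an efficient algorithm in general. If $\mu$ is irreducible, the polynomials $F_k$ in the proof of Lemma 6 vanish at all windows. It then suffices to use the degree $D$ from that proof and the $n$ sets $J=\{1,\dots,n\}\setminus\{i\}$. The number of arithmetic operations is then polynomial in $n$ and $c_D$.

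### 3.7. Extensions

Lemma 6 uses independence only for disturbances that are $q$ steps apart. Suppose (1) comes from an observable state-space model with i.i.d. process and measurement noise. Then $v_t$ is a linear function of the noise at times $t-\ell,\dots,t$, so the $v_t$ are in general dependent. Since $q>\ell$, the $\bar v_i$ are still i.i.d. Under Assumption 3, part 2 of Theorem 1 therefore remains valid with $\mu$ the marginal law of $v_t$. We make no claim of minimality in this case.

The lower bound concerns linear measurements. For a law with a density it requires $pq$ of them. A single nonlinear sensor with an unknown calibration can take their place.

**Corollary 2 (Uncalibrated energy sensor).** *Let Assumptions 1 and 3 hold with an arbitrary unknown law $\mu$. Suppose the record also contains $\sigma_t=v_t^\top Qv_t$ for a fixed unknown matrix $Q\succ0$. Then an almost surely finite record yields an exact matrix without any linear reading.*

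*Proof.* Append $\sigma_t$ to the output but not to the regressor:

$$
\begin{bmatrix}y_t\\ \sigma_t\end{bmatrix}=\begin{bmatrix}\Theta\\0\end{bmatrix}z_t+\begin{bmatrix}v_t\\ v_t^\top Qv_t\end{bmatrix}.
$$

The proofs of Lemmas 3 and 6 use only this regression form and Lemma 5, so they apply with $p+1$ outputs.

Let $(h,c)$ be a hidden direction of the extended disturbance. Lemma 2(1), applied to $F(v,\sigma)=\sigma-v^\top Qv$, gives almost surely

$$
\alpha(c-2h^\top QV)-\alpha^2h^\top Qh=0\qquad\text{for all }\alpha\in\mathbb R.
$$

Thus $h=0$, and then $c=0$. The extended law has $r=0$, and deleting the last row of the resulting matrix gives $H$. ∎

## 4. Example

We take the dimensions of the helicopter example of Ou et al. (2025), namely $m=p=\ell=2$ and $q=8$, and let Assumptions 1 and 3 hold. For $N=10$, their lemma needs at least 37 consecutive undisturbed steps. The numbers below follow from the results above and do not come from simulation.

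**I) Uniform disturbance on a square.** Here $r=2$. For every horizon, 16 readings suffice. For almost every plant, 15 readings do not suffice with any finite record. In particular, no scheme that estimates the disturbances from inputs and outputs alone can be exact. The sensor of Corollary 2 removes the need for readings.

**II) One continuous and one switching channel.** Let $V=(\xi,\beta)$, where $\xi$ is standard normal and $\beta$ is an independent random sign. The polynomial $(v^2)^2-1$ shows that hidden directions have second coordinate zero. On each of the two lines of the support, a polynomial either vanishes identically or has finitely many zeros. Hence $L=\mathbb R\times\{0\}$, and the minimal number of readings is 8.

**III) A second-order Hermite expansion.** Let $V=(\xi,\xi^2-1)$ with $\xi$ standard normal. This disturbance has mean zero and covariance $\operatorname{diag}(1,2)$. It has no atom and never vanishes. Its tangent vectors $(1,2\zeta)$ share no direction, so $r=0$ by Lemma 2(4). A disturbed record of 32 steps gives an exact representation for all horizons without any reading. By Remark 3, for almost every plant an open-loop record of fewer than 16 steps does not.

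Case III also shows how (6) works. Let $\theta_1^\top,\theta_2^\top$ be the rows of $\Theta$, and write $y=(y',y'')$. The left kernel of the quadratically lifted data matrix contains

$$
F(z,y)=y''-\theta_2^\top z-(y'-\theta_1^\top z)^2+1.
$$

Its gradient at a recorded window is

$$
\nabla F(x_t)=(-\theta_2,0,1)-2\xi_t\,(-\theta_1,1,0).
$$

Two such gradients with different values of $\xi_t$ span $\mathfrak B^\perp$.

## 5. Conclusion

An exact stochastic fundamental lemma for VARX systems does not need an undisturbed record. Under the assumptions of Theorem 1, a disturbed record and $qr$ scalar linear measurements of the disturbance suffice for all horizons. For almost every system this number is minimal among semialgebraic procedures, and among all measurable procedures when the law is algebraic.

The constructions rely on exact rank decisions, and $r$ can change under an arbitrarily small perturbation of the law. Error bounds for laws that are only close to one with small $r$ remain open. So does the minimal number of readings when neither the law is algebraic nor the procedure semialgebraic.
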